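\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\of}{\circ}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\title{\LARGE \bf
Continuum Swarm Tracking Control: A Short Proof for Static Demand by Completion of Squares
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider a continuum swarm which pays both for its motion and for its squared Wasserstein distance to a reference. For compactly supported distributions, with an absolutely continuous initial swarm and a static reference, Emerick and Bamieh found that the optimal swarm moves along a Wasserstein geodesic under an explicit feedback law. We give a short proof of this theorem, including uniqueness of the optimum, and correct two normalization errors in its statement. The proof inserts one explicit test function into the transport equation, which expresses the cost of any maneuver as the optimal cost plus two nonnegative terms. Beyond the fact that the Wasserstein distance is a metric, the only result taken from optimal transport is Brenier's theorem, which is already needed to define the feedback law.
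\end{abstract}

\section{Introduction}

A large swarm of autonomous agents is conveniently described by its spatial distribution. When the task of the swarm is to stay near a second distribution, the Wasserstein distance serves as a tracking error, and weighing this error against the energy of motion gives an optimal control problem. This model was proposed by Emerick, Patterson, and Bamieh \cite{EPB22}. Although it is nonlinear and infinite-dimensional, it has been solved explicitly by two approaches: one based on quantile functions, and one based on geometry.

The quantile approach \cite{EPB22,EPB24} turns the problem into a family of scalar linear-quadratic (LQ) problems. It accommodates moving references and discrete agents, but it is confined to one spatial dimension.

The geometric approach of Emerick and Bamieh \cite{EB23} applies in every dimension, provided that the initial swarm is absolutely continuous and the reference is static. Their theorem underlies the predictive control scheme of \cite{EJB24}, and theirs is the only proof of it that we know. That proof develops Otto's Riemannian submersion \cite{Otto01}, drawing on polar factorization, flow maps, and the characterization of absolutely continuous curves in Wasserstein space. It then passes from controls to curves, from curves to a single geodesic, and from the geodesic to a scalar LQ problem. These reductions are given as sketches.

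In this paper we prove the theorem by direct verification, without these tools or reductions. The method has classical roots. Hamilton--Jacobi equations and the Hopf--Lax formula are the usual certificates of optimality in dynamic optimal transport \cite{BB00,Villani03,BB07}, and completing a square is the usual certificate in LQ control. Among works on control of distributions, the closest in spirit are those of Hynd and Kim \cite{HK13}, who reduce problems whose potential is linear in the distribution to single-particle problems, and of Terpin, Lanzetti, and D\"orfler \cite{TLD23}, who relate discrete-time problems with transport costs to single-particle problems. What we add is the observation that one Hopf--Lax function, suitably rescaled in time, both bounds the tracking error from below by a linear functional and solves the resulting single-particle problem. The contributions are:
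\begin{itemize}
	\item An exact identity for the excess cost of any admissible maneuver, when the initial swarm is absolutely continuous, the reference is static, and supports are compact,
	\item A complete proof, from this identity, of the main theorem of \cite{EB23}, with two normalizations corrected.
\end{itemize}

We begin by stating the problem and the theorem. We then construct the test function, derive the identity, and read off the solution.

\section{Problem Formulation and Main Result}

Throughout, a {\em distribution} is a compactly supported Borel probability measure on $\R^n$. An {\em assignment kernel} between distributions $\mu$ and $\rho$ is a probability measure $\K$ on $\R^n \times \R^n$ with these two marginals. The 2-Wasserstein distance is the metric defined by
\begin{equation}
	\W_2^2(\mu,\rho) ~=~ \inf_\K \int |x-y|^2 \, d\K(x,y) .
\end{equation}

The {\em demand} is a fixed distribution $D$. The {\em resource} is a curve of distributions $R_t$, $t \in [0,T]$, driven by a velocity field $V$ through the transport equation $\partial_t R_t = -\nabla \cdot (V_t R_t)$. We read this equation in the usual weak sense, so that no smoothness is asked of the control.

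\begin{defn}[Admissible Pair]
	A pair $(R,V)$ is {\em admissible} if $R$ is weakly continuous, starts at the given $R_0$, and stays supported in some compact set,\footnote{Compact support is a standing technical assumption in \cite{EB23} as well. The optimal swarm stays in the convex hull of $\supp R_0 \cup \supp D$.} if $V$ is Borel with $\int_0^T \|V_t\|_{L^2(R_t)}^2 \, dt < \infty$, and if
	\begin{multline} \label{weak}
		\int \psi_t \, dR_t - \int \psi_s \, dR_s \\
		=~ \int_s^t \!\! \int \big( \partial_r \psi_r + V_r \cdot \nabla \psi_r \big) \, dR_r \, dr
	\end{multline}
	whenever $0 \leq s < t \leq T$ and $\psi \in C^1([s,t] \times \R^n)$. Controls which agree $R_t$-a.e.\ for a.e.\ $t$ are identified.
\end{defn}

\begin{problem}[\em Static Tracking] \label{orig}
	Given distributions $R_0$, $D$ and constants $T,\alpha > 0$, minimize
	\begin{equation} \label{cost}
		\cJ(R,V) ~=~ \int_0^T \W_2^2(R_t,D) + \alpha \, \|V_t\|_{L^2(R_t)}^2 \, dt
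	\end{equation}
	over all admissible pairs.
\end{problem}

\subsection{Main Result}

We write $M_\# \mu$ for the pushforward of $\mu$ by a map $M$, and $\I$ for the identity on $\R^n$. An {\em optimal transport map} from $\mu$ to $\rho$ minimizes $\|M - \I\|_{L^2(\mu)}$ subject to $M_\# \mu = \rho$. A {\em Wasserstein geodesic} is a curve $(\gamma_s)_{s \in [0,1]}$ with $\W_2(\gamma_r,\gamma_s) = |r-s| \, \W_2(\gamma_0,\gamma_1)$. The maps which appear in the theorem are supplied by the following result.

\begin{prop}[Brenier \cite{Brenier91}] \label{brenier}
	Let $\mu$, $\rho$ be distributions, with $\mu$ absolutely continuous. The optimal transport map from $\mu$ to $\rho$ exists, is unique $\mu$-a.e., and equals $\nabla F$ for a convex function $F : \R^n \to \R$. One may take $F$ Lipschitz with constant $\max_{y \in \supp \rho} |y|$.\footnote{To obtain this bound, replace any convex potential by the supremum of its affine minorants with slope in $\supp \rho$. The gradient is unchanged $\mu$-a.e.}
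\end{prop}

\begin{thm}[{cf.\ \cite[Theorem~5]{EB23}}] \label{main}
	Let $R_0$ and the static demand $D$ be compactly supported, with $R_0$ absolutely continuous. Set
	\begin{align}
		f(t) &~=~ \sqrt{\alpha} \, \tanh \big( (T-t)/\sqrt{\alpha} \big) , \\
		\sigma(t) &~=~ 1 - \frac{\cosh \big( (T-t)/\sqrt{\alpha} \big)}{\cosh \big( T/\sqrt{\alpha} \big)} . \label{sigma}
	\end{align}
	Then Problem~\ref{orig} has exactly one solution. Its control is
	\begin{equation} \label{feedback}
		V_t ~=~ -f(t) \, \big( \I - \bar{M}_t \big) / \alpha ,
	\end{equation}
	with $\bar{M}_t$ the optimal transport map from $R_t$ to $D$. Its states
	\begin{equation} \label{traj}
		R_t ~=~ \big[ (1-\sigma(t)) \, \I + \sigma(t) \, \bar{M}_0 \big]_\# R_0
	\end{equation}
	are absolutely continuous and move along the Wasserstein geodesic from $R_0$ to $D$. Its cost is
	\begin{equation} \label{value}
		\W_2^2(R_0,D) \, \sqrt{\alpha} \, \tanh \big( T/\sqrt{\alpha} \big) .
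	\end{equation}
	Moreover, no other admissible pair with absolutely continuous states obeys the feedback law \eqref{feedback}.
\end{thm}

Two formulas differ from those printed in the arXiv version of \cite{EB23}, and both changes are forced. The denominator in \eqref{sigma} is missing there, which makes $\sigma(0) \neq 0$ and violates the initial condition. The cost there carries an extra factor $1/2$, which would be correct only if the objective \eqref{cost} carried it too. The controller is unchanged.

Optimality and uniqueness hold among all admissible pairs, including those with singular states, and $D$ may be singular as well. The last sentence of the theorem concerns absolutely continuous states, which is the continuum setting of \cite{EB23} and the one in which Proposition~\ref{brenier} defines the feedback law. That sentence is not needed for the rest, and we prove it in the Appendix.

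\section{The Dual Picture} \label{dual}

The idea of this section is to attach a price to each demand location and let each resource particle choose its own partner. This replaces the assignment cost by the integral of a function on $\R^n$.

Write $c = 1 - \sigma$. Then $c(0) = 1$ and $0 < c < 1$ on $(0,T]$, and direct computation gives
\begin{equation} \label{ode}
	\alpha c' = -fc , \qquad (fc)' = -c , \qquad f(T) = 0 .
\end{equation}
We often omit the argument $t$ of $c$, $\sigma$, and $f$.

\subsection{The Potential}

Let $\bar{M}_0 = \nabla F$ as in Proposition~\ref{brenier}, with $F$ convex and Lipschitz with constant $L = \max_{y \in \supp D} |y|$. The conjugate $F^*(y) = \sup_z \{ z \cdot y - F(z) \}$ is convex, lower semicontinuous, and infinite for $|y| > L$. Our price function is
\begin{equation}
	h(y) ~=~ 2F^*(y) - |y|^2 .
\end{equation}
It is $D$-integrable, because $F^*(\nabla F(z)) = z \cdot \nabla F(z) - F(z)$ is bounded on $\supp R_0$. By adding a constant to $F$, we arrange that $\int h \, dD = 0$. Now define the Hopf--Lax function
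\begin{equation} \label{S}
	S_t(x) ~=~ \min_{|y| \leq L} \left\{ \frac{|x-y|^2}{c(t)} + h(y) \right\} .
\end{equation}

The following lemma is a form of the classical results of Minty and Moreau on proximal maps \cite{Minty62,Moreau65}. We include the proof.

\begin{lem} \label{potential}
	For $t \in [0,T]$, a point $y$ attains the minimum in \eqref{S} if and only if, for some $z$,
	\begin{equation} \label{ray}
		x ~=~ c(t) \, z + \sigma(t) \, y , \qquad y \in \partial F(z) .
	\end{equation}
	For $t > 0$ there is exactly one such pair, denoted $(z,y) = (P_t(x),M_t(x))$, and it is locally Lipschitz in $(t,x)$. The function $S$ is continuous on $[0,T] \times \R^n$, and it is $C^1$ for $t>0$, with
	\begin{equation} \label{dS}
		\nabla S_t = \frac{2}{c} \, (\I - M_t) , \qquad \partial_t S_t = \frac{f}{\alpha c} \, |\I - M_t|^2 .
	\end{equation}
\end{lem}

\begin{proof}
	Multiplied by $c$, the expression in braces is
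	\begin{equation*}
		|x|^2 - 2 \, x \cdot y + \sigma |y|^2 + 2c \, F^*(y) .
	\end{equation*}
	This is lower semicontinuous and convex in $y$, strictly so if $t > 0$. Hence a minimizer exists, and it is unique if $t > 0$. Minimality means that $z = (x - \sigma y)/c$ lies in $\partial F^*(y)$, which is equivalent to \eqref{ray}.

	If $(\tilde{z},\tilde{y})$ solves \eqref{ray} at a second point $(\tilde{t},\tilde{x})$, then
	\begin{equation*}
		c \, (z - \tilde{z}) + \sigma \, (y - \tilde{y}) = x - \tilde{x} + \big( \sigma(\tilde{t}) - \sigma(t) \big) (\tilde{y} - \tilde{z}) .
	\end{equation*}
	The two terms on the left have nonnegative inner product, since $\partial F$ is monotone. Thus neither is longer than the right side. As $\tilde{y} - \tilde{z}$ is locally bounded, the Lipschitz property follows.

	Finally, the increment of $S$ from one point to another lies between the two increments of $|x-y|^2/c(t)$ obtained by freezing $y$ at a minimizer for either point. Since $|y| \leq L$, this shows that $S$ is continuous. Since $M$ is continuous for $t>0$, it also shows that $S$ may be differentiated there with $y = M_t(x)$ frozen. With \eqref{ode}, this gives \eqref{dS}.
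\end{proof}

\subsection{The Candidate Solution}

For fixed $z$ and $y \in \partial F(z)$, call the path $t \mapsto c(t) z + \sigma(t) y$ a {\em ray}. By Lemma~\ref{potential}, exactly one ray passes through each $x$ at each time $t > 0$, and $P$ and $M$ are constant along it. Its velocity is $c'(z-y) = -f \, (x-y)/\alpha$. The rays are therefore integral curves of the field
\begin{equation} \label{Vbar}
	\bar{V}_t ~=~ -f(t) \, (\I - M_t) / \alpha , \qquad t > 0 ,
\end{equation}
which is continuous, and bounded on bounded sets. Moving the initial swarm along rays gives McCann's interpolation \cite{McCann97},
\begin{equation}
	\phi_t ~=~ c \, \I + \sigma \, \nabla F , \qquad \bar{R}_t ~=~ [\phi_t]_\# R_0 .
\end{equation}
The pair $(\bar{R},\bar{V})$ is admissible: to obtain \eqref{weak}, apply the chain rule to $t \mapsto \psi_t(\phi_t(z))$ and integrate against $R_0$.

\begin{lem} \label{gap}
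	For every $t \in [0,T]$ and every distribution $\rho$,
	\begin{equation}
		\Delta_t(\rho) ~:=~ \W_2^2(\rho,D) - c(t) \int S_t \, d\rho ~\geq~ 0 .
	\end{equation}
	Equality holds for $\rho = \bar{R}_t$, and $(\phi_t,\nabla F)_\# R_0$ is an optimal kernel between $\bar{R}_t$ and $D$.
\end{lem}

\begin{proof}
	By \eqref{S}, $c \, S_t(x) \leq |x-y|^2 + c \, h(y)$. Integrating against any kernel $\K$ between $\rho$ and $D$ gives
	\begin{equation*}
		c \int S_t \, d\rho ~\leq~ \int |x-y|^2 \, d\K .
	\end{equation*}
	The kernel $(\phi_t,\nabla F)_\# R_0$ is concentrated on pairs $(x,y)$ satisfying \eqref{ray}, so it achieves equality.
\end{proof}

\section{Completed-Square Formulation of Problem}

We have seen that $cS$ bounds the assignment cost. We now use $fcS$ as a test function to account for the motion cost.

\begin{lem} \label{identity_lem}
	Every admissible pair satisfies
	\begin{multline} \label{identity}
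		\cJ(R,V) ~=~ f(0) \, \W_2^2(R_0,D) \\
		+ \int_0^T \Delta_t(R_t) + \alpha \, \big\| V_t - \bar{V}_t \big\|_{L^2(R_t)}^2 \, dt .
	\end{multline}
\end{lem}

\begin{proof}
	Let $\psi = fcS$. By \eqref{ode}, \eqref{dS}, and \eqref{Vbar}, we have $\nabla \psi = -2\alpha \bar{V}$ and $\partial_t \psi = \alpha |\bar{V}|^2 - cS$ for $t>0$. Hence
	\begin{equation*}
		\partial_t \psi + V \cdot \nabla \psi ~=~ \alpha |V - \bar{V}|^2 - \alpha |V|^2 - cS .
	\end{equation*}
	Insert this into \eqref{weak} on $[s,T]$ and let $s \to 0$. The right side converges because $S$ and $\bar{V}$ are bounded on bounded sets and $V$ has finite energy. Since $\psi$ is continuous and $\psi_T = 0$, the left side tends to $-f(0) \int S_0 \, dR_0$, which is $-f(0) \, \W_2^2(R_0,D)$ by Lemma~\ref{gap}. Adding $\cJ(R,V)$ to both sides gives \eqref{identity}.
\end{proof}

\section{Optimal Control / Optimal Trajectory} \label{solution}

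We now deduce Theorem~\ref{main}, apart from its last sentence.

{\em Optimality and cost.} Both terms under the integral in \eqref{identity} are nonnegative, and both vanish for $(\bar{R},\bar{V})$. This pair is therefore optimal. Its trajectory is \eqref{traj}, and its cost is $f(0) \, \W_2^2(R_0,D)$, which is \eqref{value}.

{\em Feedback form.} Let $t > 0$. Wherever $\nabla F$ exists, we have $P_t \of \phi_t = \I$ and $M_t \of \phi_t = \nabla F$. The first relation gives $\phi_t^{-1}(N) \subset P_t(N)$ for every set $N$. As locally Lipschitz maps preserve Lebesgue null sets, $\bar{R}_t$ is absolutely continuous. The second relation shows that the optimal kernel of Lemma~\ref{gap} is $(\I,M_t)_\# \bar{R}_t$. Thus $M_t$ is the optimal map from $\bar{R}_t$ to $D$, and \eqref{Vbar} is \eqref{feedback}.

{\em Geodesic.} We have $\bar{R}_t = \gamma_{\sigma(t)}$, where $\gamma_s = [(1-s) \I + s \nabla F]_\# R_0$. Pairing particles with the same starting point gives
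\begin{equation*}
	\W_2(\gamma_r,\gamma_s) ~\leq~ |r-s| \, \|\nabla F - \I\|_{L^2(R_0)} ,
\end{equation*}
and the norm equals $\W_2(R_0,D)$ by Lemma~\ref{gap}. For $r<s$, the triangle inequality along $\gamma_0,\gamma_r,\gamma_s,\gamma_1$ forces equality. So $\gamma$ is a geodesic from $R_0$ to $D$.

{\em Uniqueness.} Let $(R,V)$ be optimal. By \eqref{identity} we may take $V = \bar{V}$, and it remains to show that $R = \bar{R}$. Fix $g \in C^1(\R^n)$ and put $\psi_t = g \of P_t$. For $t>0$, this function is locally Lipschitz and constant along rays. With $b = (1,\bar{V})$, it thus satisfies $b \cdot \nabla_{t,x} \psi = 0$ Lebesgue-a.e. Following the usual commutator argument \cite{DL89}, let $\psi^\epsilon = \psi * \eta_\epsilon$ be a mollification in space and time. At a point $p = (t,x)$,
\begin{multline*}
	b(p) \cdot \nabla_{t,x} \psi^\epsilon(p) \\
	=~ \int \big( b(p) - b(q) \big) \cdot \nabla_{t,x} \psi(q) \, \eta_\epsilon(p-q) \, dq .
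\end{multline*}
Since $b$ is continuous, this tends to zero locally uniformly on $(0,T) \times \R^n$. Using $\psi^\epsilon$ in \eqref{weak} and passing to the limit, we find that $\int g \of P_t \, dR_t$ is constant on $(0,T)$. As $t \to 0$, the maps $P_t = (\I - \sigma M_t)/c$ tend to $\I$ locally uniformly, so the constant is $\int g \, dR_0$. Because $g$ was arbitrary,
\begin{equation}
	[P_t]_\# R_t ~=~ R_0 , \qquad 0 < t < T .
\end{equation}
Now $F$ is differentiable $R_0$-a.e., and hence at $P_t(x)$ for $R_t$-a.e.\ $x$. For such $x$, \eqref{ray} reads $x = \phi_t(P_t(x))$. Therefore $R_t = [\phi_t]_\# R_0 = \bar{R}_t$ on $(0,T)$, and at $t = T$ by continuity. \hfill $\square$

\section{Discussion/Conclusion}

We have solved the tracking problem for an absolutely continuous initial resource and a static demand, both compactly supported, by completing a square. The identity \eqref{identity} separates the excess cost of a maneuver into an assignment gap and a velocity error. That the optimal swarm follows a geodesic, which is the central reduction in \cite{EB23}, comes out at the end as a property of the formula.

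Why is no calculus in Wasserstein space needed? One could also shorten the argument of \cite{EB23} by quoting the superposition principle or the general formula for the derivative of $\W_2^2$ along a curve \cite[Chapter~8]{AGS05}, but the work would then lie in those theorems. In Sections~\ref{dual}--\ref{solution}, the distance is never differentiated and competing swarms are never decomposed into particle paths. Only the linear functional $\int S_t \, dR_t$ is differentiated to obtain the cost identity. The definition of a weak solution allows this, because the term $\sigma |y|^2$ makes $S$ continuously differentiable at all positive times, however irregular the map $\bar{M}_0$ may be.

The two main assumptions have separate roles. Absolute continuity of $R_0$ ensures that almost every particle starts on just one ray, so that no mass has to split. The static demand allows one price function $h$ to serve for the whole horizon. We make no claim about discrete initial swarms or moving demands.

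\appendices

\section{The Closed-Loop System}

Section~\ref{solution} shows that the unique optimal pair obeys \eqref{feedback}. Here we prove the last sentence of Theorem~\ref{main}, by showing that any admissible pair with absolutely continuous states which obeys \eqref{feedback} is optimal. The device of touching the distance from below with a potential is standard; see \cite[Section~5.3]{Santambrogio15}.

Let $(R,V)$ be such a pair, and put $w(t) = \W_2^2(R_t,D)$. For each $t$, carry out the construction of Section~\ref{dual} with $R_t$ in place of $R_0$. Call the resulting convex function $F_t$, and the resulting time-zero potential $u_t$. Then $u_t = |\cdot|^2 - 2F_t$ by \eqref{S}. Hence $\nabla u_t = 2(\I - \bar{M}_t)$ is bounded on bounded sets, uniformly in $t$. By Lemma~\ref{gap}, $w(s) \geq \int u_t \, dR_s$ for all $s$, with equality at $s = t$.

Since the states have densities, the flux $m_r = V_r R_r$ is an integrable, compactly supported function of $(r,x)$. By mollification and dominated convergence, \eqref{weak} therefore holds for the locally Lipschitz, time-independent test function $u_t$. For all $s,t \in [0,T]$, in either order, we obtain
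\begin{equation} \label{touch}
	w(s) - w(t) ~\geq~ \int_t^s \!\! \int \nabla u_t \cdot m_r \, dx \, dr .
\end{equation}
Exchanging $s$ and $t$ gives $|w(s) - w(t)| \leq C \, | \int_t^s \|m_r\|_{L^1} \, dr |$ for a constant $C$, so $w$ is an absolutely continuous function.

Almost every $t$ is both a point of differentiability of $w$ and a Lebesgue point of the map $r \mapsto m_r \in L^1(\R^n;\R^n)$. At such a time, divide \eqref{touch} by $s-t$ and let $s \to t$ from each side. Using \eqref{feedback} and $\|\I - \bar{M}_t\|_{L^2(R_t)}^2 = w(t)$, we find for a.e.\ $t$ that
\begin{equation}
	w'(t) ~=~ \int \nabla u_t \cdot m_t \, dx ~=~ -2 f(t) \, w(t) / \alpha .
\end{equation}
Since $f' = f^2/\alpha - 1$, the running cost equals
\begin{equation}
	w + \alpha \|V_t\|_{L^2(R_t)}^2 ~=~ (1 + f^2/\alpha) \, w ~=~ -(fw)' .
\end{equation}
Thus $\cJ(R,V) = f(0) \, w(0)$. The pair is optimal, and by Section~\ref{solution} it is $(\bar{R},\bar{V})$. \hfill $\square$

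\end{document}
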